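# Limits of approximation in fleet allocation and routing: concentration versus total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-stage fleet allocation and routing problem of Romeijnders, Morton and van der Vlerk, with independent demands and investments that are restricted only in sign. Their concave approximation guarantees an optimality gap of $2h(B)$ per investment arc, in units of the arc's reward plus cost. Here $B$ is the total variation of the demand density and $h$ is an explicit function. We determine how far this guarantee can be improved.

For additive investments, a new approximation followed by randomized rounding has expected gap at most $\kappa/4$ per arc, where $\kappa$ is the largest probability of a half-open unit interval. No density is needed. Conversely, for every demand distribution with finite mean, beating a universal multiple of $\kappa$ is NP-hard. For integer-valued demands the constant $1/4$ is optimal as $\kappa\to0$.

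For multiplicative investments we attain $h(B)$, and for every $B$ it is NP-hard to guarantee less, even for uniformly small densities. With one source node and data in unary, both upper bounds are attained, up to any $\varepsilon>0$, in randomized polynomial time.

## 1 Introduction

We consider the two-stage integer recourse model

$$\eta^*:=\sup_{x=(n,\beta)\in X}G(x),\qquad G(x):=-q\beta+\mathbb E\big[v(n,\lfloor D(\omega,\beta)\rfloor)\big],\tag{1}$$

of Romeijnders, Morton and van der Vlerk [1]. In the first stage, trucks $n$ are placed at the sources of a network and investments $\beta\ge0$ are made to stimulate demand on its arcs. In the second stage, the trucks are routed and earn a profit $v$. The demand on arc $e$ is $\omega_e+\beta_e$ if the investment effect is additive ($e\in E^+$), and $\omega_e(1+\beta_e)$ if it is multiplicative ($e\in E^*$). The $\omega_e$ are independent.

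The rounding in (1) destroys concavity. The remedy in [1] is a concave approximation whose solution $x_0$ satisfies

$$\eta^*-G(x_0)\le 2\sum_{e\in E^+\cup E^*}\lambda_e\,h(|\Delta|f_e),\qquad h(B):=\begin{cases}B/8,&B\le4,\\ 1-2/B,&B\ge4.\end{cases}\tag{2}$$

Here $\lambda_e$ is the reward plus the cost of arc $e$, and $|\Delta|f_e$ is the total variation of the density of $\omega_e$. The gaps measured in [1] are well below (2). This raises two questions. How much of (2) can an efficient method remove? And is total variation the right measure of difficulty?

The answers depend on the type of investment. Define the concentration of $\omega_e$ by

$$\kappa_e:=\sup_t\mathbb P\{t\le\omega_e<t+1\}.$$

For any $\varepsilon>0$ we construct a randomized solution $\hat x$ with

$$\eta^*-\mathbb E[G(\hat x)]\le\frac14\sum_{e\in E^+}\lambda_e\kappa_e+\sum_{e\in E^*}\lambda_e\,h(|\Delta|f_e)+\varepsilon.\tag{3}$$

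Apart from $\varepsilon$, this is at most half of (2). The first sum can be arbitrarily smaller than its counterpart in (2), and it covers discrete demands. With one source and unary data, $\hat x$ can be computed from samples in polynomial time.

Our main results are lower bounds for both sums in (3).

* **Additive effects.** For *every* fixed demand distribution with finite mean, a gap of a universal constant times $\kappa$ per arc is NP-hard to beat. As $\kappa\to0$, the constant we obtain tends to $1/20$ in general. It tends to the optimal value $1/4$ for integer-valued demands and for histogram densities on the integer grid. Thus concentration determines approximability up to a universal factor, whether the distribution is smooth or not.
* **Multiplicative effects.** For every $B$ and $\delta>0$ there is a density with total variation at most $B$, bounded by $\delta$, for which a gap of $h(B)-\delta$ is NP-hard to beat. Here total variation cannot be replaced by concentration.

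Section 2 reviews related work. Section 3 defines the model and proves (3). Section 4 contains the lower bounds, and Section 5 summarizes the results and their limitations.

## 2 Literature review

### 2.1 Convex approximations and their error bounds

The approximation behind (2) is a variant of the $\alpha$-approximations of van der Vlerk [2]. For complete totally unimodular recourse, the shifted LP-relaxation of [3] halves their error bound, and no convex approximation has a better worst-case uniform error. That optimality statement concerns the approximation of functions. It does not limit the quality of solutions found by other means.

Later work treats higher-order variations for simple integer recourse [4], general mixed-integer recourse [5], and Vitali variation on boxes [6]. All these bounds require regularity of a density. Van Beesten et al. [7] give bounds without a continuity assumption for simple integer recourse, where the recourse function is separable. We know of no earlier bound for network recourse in terms of concentration alone.

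For multiplicative arcs we need the following result of [3]; see also Proposition 5.1 and (5.13) in the thesis version of [1]. We write $\{t\}:=t-\lfloor t\rfloor$.

**Proposition 2.1.** *Let $W$ have a density of total variation at most $B$, and let $\ell:\mathbb R\to[0,\lambda]$ be monotone. Then $|\mathbb E[\ell(W)(\tfrac12-\{W\})]|\le\tfrac12\lambda h(B)$.*

### 2.2 Convex hulls and rounding

For additive arcs we take the convex hull of the pairs $(\beta_e,\lfloor\,\cdot+\beta_e\rfloor)$, one arc at a time. With finitely many scenarios this is essentially the convex hull of the mixing set of Günlük and Pochet [8]; see also [9], and [10] for uses in stochastic programming. For simple integer recourse, convex hulls were studied in [11]. Independent randomized rounding goes back to [12]. Our contribution here is the analysis of the rounding error.

### 2.3 Hardness of approximation

Evaluating expected recourse to very high accuracy is #P-hard [13]. The errors in (2) and (3) are far larger than those that sampling can resolve, so we need a different source of hardness. We use Label Cover. The following statement results from the PCP theorem [14] and parallel repetition [15], applied to the regular instances of [16].

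**Proposition 2.2.** *For every $\gamma>0$ there is an integer $R$ for which the following problem is NP-hard. The input is a bipartite graph with sides $U',U$ and degrees between $1$ and $R$, in which all vertices of $U$ have the same degree. Each edge $e=(u',u)$ carries a map $\pi_e:\{1,\dots,R\}\to\{1,\dots,R\}$. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of $u'$ to that of $u$. One must distinguish instances where some labeling satisfies all edges from those where none satisfies more than a fraction $\gamma$.*

Lemma 4.1 below turns labelings into solutions of linear equations and tests them with random sums. This idea comes from Guruswami et al. [17] and Briët et al. [18]. Brieden [19] proved related hardness results for norm maximization over polytopes. Model (1), however, has no constraints linking the investments. Both the equations and the penalty for fractional solutions must therefore be produced by the routing problem itself.

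## 3 Fleet allocation and routing problem

### 3.1 Problem definition and model formulation

The network is an acyclic directed graph with arc set $E$, a set of sources, and a sink reachable from every node. The integer vector $n\ge0$ distributes $N$ trucks over the sources. On arc $e$, each of the first $\lfloor D_e\rfloor$ trucks earns $r_e>0$, and each further truck costs $c_e>0$. We put $\lambda_e:=r_e+c_e$.

The arcs are partitioned into $E^+$, $E^*$ and $E^0$. On $E^0$ no investment is possible and $D_e=\omega_e$. The other arcs have unit investment costs $q_e>0$. The random variables $\omega_e\ge0$ are independent, and $X$ consists of all allocations $n$ and all $\beta\ge0$.

For every $d\in\mathbb R^E$ define

$$v(n,d):=\max_y\sum_{e\in E}\big(\lambda_e\min\{y_e,d_e\}-c_ey_e\big),$$

where $y$ ranges over the real nonnegative flows that carry the supplies $n$ to the sink. For integer $d\ge0$, total unimodularity gives an integer maximizer, so $v$ is the second-stage profit in (1).

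The function $v(n,\cdot)$ is finite and concave on all of $\mathbb R^E$, including negative demands. In coordinate $e$ it is non-decreasing with slope at most $\lambda_e$.

### 3.2 Concave approximation

The existing approximations do not benefit from small concentration alone.

**Example 3.1.** Take one additive arc with $\lambda=1$ and $q=1/2$. Let $K$ be odd, $N=2K$, and $\omega=J+3/4$ with $J$ uniform on $\{0,\dots,K-1\}$. Then $\kappa=1/K$.

The approximation of [1] uses the demand $\lfloor\omega\rfloor+\beta$ and selects $\beta_0=N-(K-1)/2$. The shifted LP-relaxation uses $\omega+\beta-1/2$ and selects $\beta_0-1/4$. Both choices yield the same rounded demand as $\beta_0-3/4$. Their gaps are therefore at least $3/8$ and $1/4$, respectively, for every $K$.

We enlarge the decision space instead. For $e\in E^+$, the decision becomes a finitely supported probability distribution $\nu_e$ on $\mathbb R_+$, and $\beta_e$ denotes its mean. For such an extended decision $\bar x$, put

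$$\bar D_e:=\begin{cases}\int\lfloor\omega_e+s\rfloor\,\nu_e(ds),&e\in E^+,\\ \omega_e(1+\beta_e)-\tfrac12,&e\in E^*,\\ \lfloor\omega_e\rfloor,&e\in E^0,\end{cases}\qquad \bar G(\bar x):=-q\beta+\mathbb E[v(n,\bar D)].$$

For fixed $n$, the function $\bar G$ is concave, because $\bar D$ is affine in the decisions. We identify an ordinary decision $x$ with the extended decision consisting of point masses.

The next lemma shows that each $\nu_e$ can be compressed into a unit interval without changing $\bar G$.

**Lemma 3.1.** *Let $\nu$ be a finitely supported distribution on $\mathbb R_+$. There is a random variable $b\ge0$, with values in a closed interval of length one, such that $\mathbb E[b]=\int s\,\nu(ds)$ and $\mathbb E\lfloor t+b\rfloor=\int\lfloor t+s\rfloor\,\nu(ds)$ for all $t\in\mathbb R$.*

*Proof.* Let $U$ be uniform on $[0,1)$. Choose a non-decreasing step function $\vartheta:[0,1)\to[0,1)$ such that $\vartheta(U)$ has the distribution of $\{s\}$ under $\nu$. Extend it by $\vartheta(u+1)=\vartheta(u)+1$. Set $u_0:=\int\lfloor s\rfloor\,\nu(ds)$ and $b:=\vartheta(u_0+U)$.

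Then $0\le\vartheta(u_0)\le b\le\vartheta(u_0)+1$. The fractional part $\{b\}$ is distributed as $\{s\}$, and $\lfloor b\rfloor=\lfloor u_0+U\rfloor$ has mean $u_0$. Both claims follow, since $\lfloor t+b\rfloor=\lfloor b\rfloor+\lfloor t+\{b\}\rfloor$. ∎

The *rounding* $\hat x\in X$ of $\bar x$ draws the investment on each arc $e\in E^+$ independently, by applying Lemma 3.1 to $\nu_e$. It keeps all other decisions.

**Lemma 3.2.** *Let $\phi:\mathbb R\to\mathbb R$ be concave with slopes in $[0,\lambda]$. Let $\omega$ have concentration $\kappa$, let $b$ be as in Lemma 3.1 and independent of $\omega$, and put $\bar D(t):=\mathbb E\lfloor t+b\rfloor$. Then*

$$\mathbb E\big[\phi(\bar D(\omega))-\phi(\lfloor\omega+b\rfloor)\big]\le\lambda\kappa/4.$$

*Proof.* Given $\omega$, the variable $\lfloor\omega+b\rfloor$ takes at most two consecutive integer values and has mean $\bar D(\omega)$. If this mean is an integer, the conditional loss is zero. If it lies in $(k,k+1)$, the conditional loss is the height of $\phi$ above its chord on $[k,k+1]$. This is at most $\frac14(\phi'(k)-\phi'(k+1))$, where $\phi'$ is the right derivative.

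The function $\bar D$ is non-decreasing and satisfies $\bar D(t+1)=\bar D(t)+1$. Hence $\{t:k<\bar D(t)<k+1\}$ is an interval containing no two points at distance one. Such an interval has probability at most $\kappa$. Summing over $k\in\mathbb Z$ gives the result. ∎

### 3.3 Error bound

**Theorem 3.1.** *Suppose that $\omega_e$ has a density $f_e$ of bounded variation for every $e\in E^*$. Define*

$$U^+:=\tfrac14\sum_{e\in E^+}\lambda_e\kappa_e,\qquad U^*:=\sum_{e\in E^*}\lambda_eh(|\Delta|f_e).$$

*For every $x\in X$ and every extended decision $\bar x$ with rounding $\hat x$,*

$$G(x)\le\bar G(x)+\tfrac12U^*,\qquad \mathbb E[G(\hat x)]\ge\bar G(\bar x)-U^+-\tfrac12U^*.$$

*In particular, (3) holds if $\bar x$ maximizes $\bar G$ to within $\varepsilon$.*

*Proof.* Rounding preserves the expected investment cost. In $v(n,\cdot)$, replace the coordinates $\bar D_e$ by the true rounded demands, one at a time. In each step, condition on all other coordinates. They are independent of the coordinate being replaced, and $v$ becomes a concave function $\phi$ with slopes in $[0,\lambda_e]$.

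For $e\in E^+$, Lemma 3.2 bounds the expected decrease by $\lambda_e\kappa_e/4$. If $\nu_e$ is a point mass, nothing changes.

For $e\in E^*$, the density of $W:=\omega_e(1+\beta_e)$ has total variation $|\Delta|f_e/(1+\beta_e)\le|\Delta|f_e$. Concavity gives

$$\phi'(\lfloor W\rfloor)\big(\tfrac12-\{W\}\big)\le\phi(\lfloor W\rfloor)-\phi(W-\tfrac12)\le\phi'(W-\tfrac12)\big(\tfrac12-\{W\}\big).$$

By Proposition 2.1, the expected change is at most $\frac12\lambda_eh(|\Delta|f_e)$ in absolute value. Summing over the arcs proves both inequalities. ∎

For a density $f$ we have $\kappa\le\min\{1,|\Delta|f/2\}$, and thus $\kappa/4\le h(|\Delta|f)$. So $U^++U^*$ is at most half the bound in (2). In Example 3.1 it equals $1/(4K)$.

**Corollary 3.1.** *Suppose in addition that there is one source, that the rational data have unary numerators and denominators, and that the demands can be sampled. Then a solution satisfying (3) can be found in randomized time polynomial in the input size and $1/\varepsilon$.*

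*Proof.* Put $\Lambda:=\sum_e\lambda_e$. The function $v$ depends only on the values $\min\{d_e,N\}$, and it varies by at most $N\Lambda$ over $d\ge0$. In (1) we may therefore assume $\beta_e\le N$ on $E^+$ and $\beta_e\le N\Lambda/q_e$ on $E^*$. Rounding the additive investments up to multiples of $1/k$ loses at most $\sum_eq_e/k$. Choose a polynomially bounded $k$ that makes this at most $\varepsilon/2$, and restrict each $\nu_e$ to $\{0,1/k,\dots,N\}$.

The restricted problem has polynomially many variables with polynomially bounded ranges. Its integrand has a polynomial bound and a polynomial Lipschitz constant. On $E^*$ the latter holds because only values $\omega_e\le N+1$ matter.

By Hoeffding's inequality and a union bound over a net, polynomially many samples, kept to polynomial precision, approximate $\bar G$ with expected uniform error at most $\varepsilon/4$. Maximizing the sample average is a linear program. Round its solution and apply the two inequalities of Theorem 3.1. ∎

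**Remark 3.1.** The proof of Theorem 3.1 uses only the concavity and the slope bounds of $v$. It also applies to complete totally unimodular recourse with independent right-hand sides, identity technology matrix and feasible set $\mathbb R^m_+$. The largest dual multipliers then take the place of the $\lambda_e$.

## 4 Lower bounds

### 4.1 Definition of hardness and two building blocks

Fix a distribution $F$ on $\mathbb R_+$ and a type of investment effect. An *$F$-instance* has one source and $m$ investment arcs, all of that type, with $\omega_e\sim F$ and $\lambda_e=1$. Every other demand takes at most two integer values. The rational data are given in unary.

**Definition 4.1.** The gap $\tau$ is *hard* for $F$ if, given an $F$-instance and a rational $\eta$, it is NP-hard to distinguish $\eta^*\ge\eta$ from $\eta^*\le\eta-\tau m$.

Suppose that $\tau$ is hard and that $F$ can be sampled efficiently. Then no randomized polynomial-time method has expected optimality gap at most $\tau'm$ for a fixed $\tau'<\tau$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, by Markov's inequality, repeated runs would produce a solution with gap at most $(\tau+\tau')m/2$. Estimating the values of the outputs by sampling would then separate the two cases.

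Adding independent uniform noise on $[0,1)$ to the demands in $E^0$ does not change $G$. If $F$ has a density of bounded variation, our instances can thus be taken to satisfy the assumptions of [1].

#### A set partitioning problem

For a list $\mathcal S$ of nonempty subsets of $\{1,\dots,p\}$ and for $z\in\mathbb R^p$, write

$$z(S):=\sum_{j\in S}z_j,\qquad \operatorname{viol}(z):=\sum_{S\in\mathcal S}|z(S)-1|+\sum_j\max\{-z_j,0\}.$$

**Lemma 4.1.** *Let $\theta\in(0,1)$ be rational and $\delta_0>0$. There is an integer $C$ such that the following cases are NP-hard to distinguish, even if all sets have size at most $C$ and every element lies in at most $C$ sets.*

* *(Yes) Some $z^*\in\{0,1\}^p$ has $z^*(S)=1$ for all $S\in\mathcal S$.*
* *(No) Every $z\in\mathbb R^p$ satisfies $\sum_j|z_j-\theta|\le\delta_0p+C\operatorname{viol}(z)$.*

*Proof.* Write $\theta=l/k$ and apply Proposition 2.2 with $\gamma=\delta_0^2/4$. Create a *label element* $(u,i)$ for every vertex $u\in U'\cup U$ and every label $i$. For every $u\in U$ and $\chi\in\{1,\dots,k\}^R$, create $J$ copies of a *test element* $(u,\chi)$. Choose the constant $J$ so that there are at most $\delta_0p/2$ label elements. The sets are:

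1. for each vertex, the set of its label elements;
2. for each edge $e=(u',u)$ and label $i$, the set $S_{e,i}:=\{(u,i)\}\cup\{(u',i'):\pi_e(i')\ne i\}$;
3. for each copy of a test element, the set $\{(u,\chi)\}\cup\{(u,i):\chi_i>l\}$.

Set sizes and element degrees are bounded by constants. A labeling that satisfies all edges gives 0–1 values on the label elements that solve the equations of types 1 and 2. The equations of type 3 then determine 0–1 values on the test elements. This is the Yes case.

Now suppose that no labeling satisfies more than a fraction $\gamma$ of the edges, and let $z\in\mathbb R^p$. At each vertex, take the positive parts of the label values and normalize them to a probability vector, chosen arbitrarily if they all vanish. Reset the test values so that the equations of type 3 hold. The resulting vector $\tilde z$ satisfies

$$\|z-\tilde z\|_1=O(\operatorname{viol}(z)),\qquad\operatorname{viol}(\tilde z)=O(\operatorname{viol}(z)),$$

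with constants depending only on $\theta$ and $\delta_0$.

Draw labels independently from these probability vectors. For $e=(u',u)$, the label of $u'$ is mapped to $i$ with probability $\tilde z_{u,i}-(\tilde z(S_{e,i})-1)$. So $e$ is satisfied with probability at least $\sum_i\tilde z_{u,i}^2-\sum_i|\tilde z(S_{e,i})-1|$. Summing over the edges and using regularity,

$$\sum_{u\in U}\sum_i\tilde z_{u,i}^2\le\gamma|U|+\operatorname{viol}(\tilde z).$$

For uniformly random $\chi$, the value $\tilde z_{u,\chi}=\sum_{i:\chi_i\le l}\tilde z_{u,i}$ has mean $\theta$ and variance at most $\sum_i\tilde z_{u,i}^2$. Since $|t|\le\delta_0/4+t^2/\delta_0$, the test elements contribute at most $\delta_0p/2+O(\operatorname{viol}(\tilde z))$ to $\sum_j|\tilde z_j-\theta|$. The label elements contribute at most $\delta_0p/2$. Returning from $\tilde z$ to $z$ gives the No case. ∎

Each set meets fewer than $C^2$ others. We can therefore split $\mathcal S$ greedily into $C^2$ *classes*, possibly empty, of pairwise disjoint sets.

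#### Switching between networks

Let $I$ be a set of node-disjoint investment arcs. A *layout* $A_s$ is a set of further arcs, with integer capacities and rational unit profits $\pi_a$. For $d\in\mathbb Z_+^I$, its value is

$$v_s(d):=\max_y\Big\{\sum_{e\in I}\min\{y_e,d_e\}+\sum_{a\in A_s}\pi_ay_a\Big\},$$

taken over the nonnegative integer circulations on $I\cup A_s$ that respect the capacities. The next lemma shows that an acyclic network with independent demands can select a layout at random.

**Lemma 4.2.** *Fix positive rational probabilities $p_1,\dots,p_k$ with sum one. Given layouts $A_1,\dots,A_k$ in unary, one can construct in polynomial time a single-source fleet network with unary data, and a rational $v_0$, with the following properties.*

1. *The network contains $I$, and $r_e=c_e=1/2$ on $I$.*
2. *All other arcs lie in $E^0$ and have independent demands with at most two integer values.*
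3. *Given rounded demands $d$ on $I$, the expected second-stage profit is $v_0+\sum_sp_sv_s(d)$.*

*Proof.* *Step 1: selecting a layout.* Put all layouts in one network, and let $M$ be their total capacity. In series with each $e\in I$, insert an arc of capacity $M$ and profit $1/2$. This cancels the term $-c_ey_e$.

Take independent bits $\xi_1,\dots,\xi_{k-1}$, and let $s$ be the first index with $\xi_s=1$, or $k$ if there is none. Choose their distributions so that $s$ has probabilities $p_s$. For each bit $i$, create a control arc $(o_i',o_i)$.

Suppose that $a\in A_s$ and that selecting $s$ imposes a condition on $\xi_i$. Subdivide $a$ twice and call the middle piece $(w,w')$ a *gate*. The outer pieces keep the capacity of $a$, and one of them keeps its profit. Further gates of $a$ are inserted in an outer piece.

* If the condition is $\xi_i=0$, give the gate the flow bounds $[0,M]$ and add arcs $(o_i,w)$ and $(w',o_i')$.
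* If the condition is $\xi_i=1$, give the gate the flow bounds $[-M,0]$ and add arcs $(o_i,w')$ and $(w,o_i')$.

The added arcs have bounds $[0,M]$. Prescribe the flow on the control arc to be $\xi_iM$ times the number of gates of bit $i$. Then every added arc carries exactly $\xi_iM$. The outer pieces carry a common flow $y_a$, and the gate carries $y_a+\xi_iM$ or $y_a-\xi_iM$, respectively. So the gate forces $y_a=0$ when its condition fails, and imposes nothing otherwise. Exactly the selected layout is available.

*Step 2: removing cycles.* Order the nodes so that the arcs of $I$ point forward. Reverse each backward arc, negating its flow, bounds and profit. Shift the flow on each arc outside $I$ by a deterministic integer, so that its bounds are nonnegative for all values of the bits. Circulations become flows with deterministic integer node supplies, and the profit changes by a constant.

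Join a new source to every node, and every node to a new sink. Prescribe the flows on these two arcs as one plus the positive part, and one plus the negative part, of the node's supply. Let $N$ be the total flow from the source. The network is now acyclic.

*Step 3: enforcing the bounds.* Replace each control arc, with prescribed flow $\omega_a$, by an arc whose demand, reward and cost are $(\omega_a,P,P)$. Replace every other arc outside $I$, with bounds $[l,u]$ and profit $\pi$, by two arcs in series with data

$$(l,\;P,\;1+\pi^-)\qquad\text{and}\qquad(u,\;1+\pi^+,\;P).$$

Up to terms that do not depend on the flow, this reproduces the intended profit within the bounds. It subtracts at least $P$ per unit of violation.

A flow that respects all bounds exists, and no arc ever carries more than $N$. Hence, for $P>2N(|I|+\sum_a|\pi_a|)$, every optimal integer flow respects the bounds. Each bit affects the demand of exactly one arc, so the demands are independent. ∎

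We will use one component repeatedly. A *pool* of capacity $K$ on $I'\subseteq I$ is a new arc whose head is joined to all tails in $I'$, and whose tail is reached from all heads in $I'$. All these new arcs have capacity $K$ and profit zero. The pool has value $\min\{K,\sum_{e\in I'}d_e\}$.

### 4.2 Additive investment effects

We represent each variable $z_j$ by the average demand on a large block of arcs. Pools impose the equations $z(S)=1$. In one further layout, each block forms a single long road. The number of trucks on that road is an integer, and this makes half-integer values of $z_j$ unprofitable. The next lemma quantifies the effect.

Let $\omega\sim F$ have finite mean and concentration $\kappa$, and write $F(u):=\mathbb P\{\omega<u\}$. We say that $F$ is of *lattice type* if $\omega$ is integer-valued, or has a density that is constant on each $[k,k+1)$, $k\in\mathbb Z$. For a scalar $q>0$, define

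$$\mu(u):=\mathbb E\lceil u-\omega\rceil,\qquad w(u):=qu-\mathbb E\big[\lceil u-\omega\rceil^+\big].$$

The function $\mu$ is non-decreasing, and

$$\mu(u+1)=\mu(u)+1,\qquad w(u+1)=w(u)+q-F(u+1).\tag{4}$$

Let $\Psi$ be the least concave function with $\Psi(\mu(u))\ge w(u)$ for all $u$. Equivalently, $\Psi(s)$ is the supremum of $\sum_i\alpha_iw(u_i)$ over finite convex combinations with $\sum_i\alpha_i\mu(u_i)=s$. It is finite on $\mathbb R$, because $w(u)\le q(\mu(u)+\mathbb E\omega)$ and $\mu$ is unbounded in both directions.

**Lemma 4.3.** *Let $A>0$ and $0<\tau<\kappa/20$. If $F$ is of lattice type, allow $0<\tau<\kappa/4$. There are rationals $q>0$ and $a\in(A,A+6\kappa)$, and a real $\mu_0$, such that*

$$\Psi(\mu_0+s)-\Psi(\mu_0)-as\le-\tau+6\kappa\operatorname{dist}\big(s,\tfrac12+\mathbb Z\big)\qquad\text{for all }s\in\mathbb R.\tag{5}$$

*Proof.* We first show that, for all $q>0$ and $b\in\mathbb R$, every supergradient $g$ of $\Psi$ at a point $s$ satisfies

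$$s<\mu(b)\ \Rightarrow\ g\ge q-F(b+1),\qquad s>\mu(b)\ \Rightarrow\ g\le q-F(b).\tag{6}$$

Suppose that $\gamma:=q-F(b+1)-g>0$. The function $w-g\mu$ is bounded above by $\Psi(s)-gs$. By (4), it increases by at least $\gamma$ in each unit step to the right that starts at or below $b$. From $u\le b$, passing $b$ takes at least $\mu(b)-\mu(u)$ such steps. Therefore

$$w(u)-g\mu(u)\le\Psi(s)-gs-\gamma\big(\mu(b)-\mu(u)\big).$$

This also holds for $u>b$, where $\mu(u)\ge\mu(b)$. It thus defines an affine majorant of $\Psi$, and evaluating that majorant at $s$ gives $s\ge\mu(b)$. This proves the first implication. The second follows in the same way, with steps to the left and $\gamma:=g-q+F(b)$.

Next, define the depth

$$\operatorname{dep}(s):=\Psi(s)-\tfrac12\Psi(s-\tfrac12)-\tfrac12\Psi(s+\tfrac12)=\tfrac12\int\big(\tfrac12-|t-s|\big)^+\,(-\Psi'')(dt).$$

Choose $b$ with $\kappa':=F(b+1)-F(b)>20\tau$. By (6), applied at $b-1$ and $b+1$, the measure $-\Psi''$ has mass at least $\kappa'$ on $[\mu(b)-1,\mu(b)+1]$. The five tent functions centered at $\mu(b)+i/2$, $|i|\le2$, sum to $1/2$ on this interval. So one of these centers, which we call $\mu_0$, has depth at least $\kappa'/20>\tau$.

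For lattice type, choose instead an integer $b$ with $F(b+1)-F(b)=\kappa$. If $\omega$ is integer-valued, then $\mu(u)=\mu(\lceil u\rceil)$ and $w(u)\le w(\lceil u\rceil)$. In the histogram case, $\mu$ and $w$ are linear between integers. In both cases, (4) shows that $\Psi$ is the linear interpolant of the points $(\mu(k),w(k))$, $k\in\mathbb Z$. Its slope drops by $\kappa$ at $\mu_0:=\mu(b)$, so $\operatorname{dep}(\mu_0)=\kappa/4>\tau$.

These arguments hold for every $q>0$, and $b$ does not depend on $q$. Take $q$ rational with $q-F(b)\in(A+3\kappa,A+4\kappa)$. By (6), the slopes of $\Psi$ on $[\mu_0-\frac12,\mu_0+\frac12]$ lie in

$$[\,q-F(b+3),\ q-F(b-2)\,]\subset(A,A+6\kappa).$$

Choose a rational $a$ in the latter interval, close to $\Psi(\mu_0+\frac12)-\Psi(\mu_0-\frac12)$. The left-hand side of (5) is then below $-\tau$ at $s=\pm\frac12$. It is concave and vanishes at zero, so it stays below $-\tau$ for $|s|\ge\frac12$. On $[-\frac12,\frac12]$ it is $6\kappa$-Lipschitz. This proves (5). ∎

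**Theorem 4.1.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. For every distribution $F$ on $\mathbb R_+$ with finite mean and concentration $\kappa$, the gap*

$$\frac{1-\delta}{1+C_\delta\kappa}\cdot\frac{\kappa}{20}$$

*is hard under additive effects. If $F$ is of lattice type, $20$ may be replaced by $4$.*

*Proof.* *Parameters.* Apply Lemma 4.1 with $\theta=1/2$ and $\delta_0=\delta/240$, which gives $C$. Apply Lemma 4.3 with $A=6\kappa C^3$ and $\tau$ close to its upper limit. Put

$$\rho:=a/C^2\ge6\kappa C,\qquad H_0:=\Psi(\mu_0)-a\mu_0.$$

Fix a small $\varepsilon\in(0,1)$. Choose a finite list $u^1,\dots,u^{L_0}$ on which the average of $\mu$ is within $\varepsilon$ of $\mu_0$ and the average of $w$ is at least $\Psi(\mu_0)-\varepsilon$. Take an integer $t_0\ge\max\{0,\mu_0,u^1,\dots,u^{L_0}\}$ and put $m_0:=t_0-\mu_0$. Let $L$ be a large multiple of $L_0$. None of these numbers depends on the instance $\mathcal S$.

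*Construction.* Each element $j$ receives a block $I_j$ of $L$ investment arcs, so $m=Lp$. We use the following layouts.

1. A layout of weight $1$ joins the arcs of each block into a directed cycle of capacity $t_0+1$. Each unit of flow around a cycle is charged $L(1+a-q)$.
2. A layout of weight $\rho$ puts a pool of capacity $\lfloor Lm_0\rfloor$ on each block.
3. Each of the $C^2$ classes has two layouts of weight $\rho$. In both, every set $S$ in the class has a pool of capacity $\lfloor L(|S|m_0+1)\rfloor$ on $\bigcup_{j\in S}I_j$. In the second layout, each block not covered by the class also has its own pool, of capacity $\lceil L(m_0+2)\rceil$.

The total weight is $Z=1+\rho+2a\le1+C_\delta\kappa$, where $C_\delta:=18(C^3+1)$. Apply Lemma 4.2 with the weights divided by $Z$, and give every investment the unit cost $q/Z$.

*The objective.* For given $\beta$, put

$$d_e:=\lfloor\omega_e+\beta_e\rfloor,\qquad Y_j:=\frac1L\sum_{e\in I_j}d_e,\qquad z_j:=\mathbb E[Y_j]-m_0.$$

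For integer $t$ we have $t-d_e=\lceil t-\beta_e-\omega_e\rceil$. Hence

$$H_j(t):=\frac1L\sum_{e\in I_j}\mathbb E\big[\min\{t,d_e\}+ad_e-q\beta_e\big]-(1+a-q)t=\frac1L\sum_{e\in I_j}\big[w(t-\beta_e)-a\mu(t-\beta_e)\big],\tag{7}$$

and the average of $\mu(t-\beta_e)$ over $I_j$ equals $\mu_0+t-t_0-z_j$.

With $\Gamma:=\rho\,[\,pm_0+\sum_S(|S|m_0+1)\,]$, we claim that

$$\frac ZL\big(G(\beta)-v_0\big)\le\Gamma+\sum_j\max_{t\in\{0,\dots,t_0+1\}}H_j(t)-\rho\operatorname{viol}(z)+\frac{p(t_0+2)^2}{\sqrt L}.\tag{8}$$

In the first layout, each average $L^{-1}\sum_{e\in I_j}\min\{t,d_e\}$ has standard deviation at most $(t_0+1)/\sqrt L$. Interchanging the expectation with the maximum over $t$ therefore costs at most the last term of (8).

In the pools, Jensen's inequality lets us replace $Y_j$ by its mean. After division by $L$, the second layout gives at most $\sum_j(m_0-\max\{-z_j,0\})$. By the identity $2\min\{s,t\}=s+t-|s-t|$, the two layouts of a class together give at most

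$$\sum_{j=1}^p\mathbb E[Y_j]+\sum_{S\text{ in the class}}\big(|S|m_0+1-|z(S)-1|\big).$$

Adding the weighted contributions and the investment costs, and using $\rho C^2=a$, proves (8).

*No case.* By (7), Jensen's inequality for $\Psi$, and (5), every integer $t$ satisfies

$$H_j(t)\le H_0-\tau+6\kappa\,|z_j-\tfrac12|.$$

We sum over $j$ and use Lemma 4.1 and $\rho\ge6\kappa C$. For every $\beta$, the right-hand side of (8) is then at most

$$\Gamma+p\big(H_0-\tau+6\kappa\delta_0+(t_0+2)^2/\sqrt L\big).$$

*Yes case.* In block $j$, use each of the investments $t_0+z_j^*-u^i\ge0$ equally often. Then $|z_j-z_j^*|\le\varepsilon$, so $\operatorname{viol}(z)\le(C+1)\varepsilon p$. Sending $t_0+z_j^*$ units around the cycle gives $H_j(t_0+z_j^*)\ge H_0-(1+a)\varepsilon$.

Since $F$ has finite mean, the law of large numbers gives $\mathbb E|Y_j-\mathbb EY_j|\to0$ as $L\to\infty$, uniformly in $j$. Also $\mathbb EY_j\le m_0+2$. The pool estimates above are therefore equalities up to a total error $p\cdot o(1)$, and

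$$\frac ZL\big(G(\beta)-v_0\big)\ge\Gamma+p\big(H_0-O(\varepsilon)-o(1)\big).$$

The error terms do not depend on the instance.

Now $6\kappa\delta_0=\delta\kappa/40$. Take $\tau$ close enough to its upper limit, then $\varepsilon$ small, and then $L$ large. The optimal values in the two cases differ by strictly more than $m$ times the claimed gap. The separating value involves finitely many fixed real constants with coefficients $O(p)$. The slack allows us to replace them by rationals, which gives the threshold $\eta$. ∎

Since $\kappa\le1$, the choice $\delta=1/2$ shows that a universal multiple of $\kappa$ is hard for every such $F$.

**Example 4.1.** For Poisson demands with growing mean, Corollary 3.1 and Theorem 4.1 locate the approximability threshold at $(1+o(1))\kappa/4$. The same holds for the uniform density on $[0,K]$ as the integer $K$ grows. In that case $\kappa/4=h(|\Delta|f)$. So the factor $2$ in (2) can be lowered to $1$, but to no smaller constant, even when all effects are additive.

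**Example 4.2.** The experiments in [1] use normal demands truncated to $\mathbb R_+$. For a nonnegative location parameter and $\sigma\to\infty$, we have $\kappa\sim\sup f=|\Delta|f/2$. The bound (2) is then asymptotic to $\kappa/2$ per arc, and Theorem 4.1 shows that a fraction $1/10-o(1)$ of it is hard. The hard gap remains of order $1/\sigma$ when the location parameter is so large that truncation is negligible.

### 4.3 Multiplicative investment effects

Lemma 3.1 relies on the fact that one extra unit of investment adds one unit of demand in every outcome. A multiplicative investment can have a small effect in ordinary outcomes and a very large effect in rare ones. We use the rare outcomes to impose the equations of Lemma 4.1.

**Theorem 4.2.** *Let $B>0$ and $0<\delta<h(B)$. There is a step density $f$ with rational data and bounded support, satisfying $|\Delta|f\le B$ and $\sup f\le\delta$, for which the gap $h(B)-\delta$ is hard under multiplicative effects.*

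*Proof.* *The distribution.* Choose a positive rational $B'<B$ with $h(B')>h(B)-\delta/2$, and set

$$(\zeta,f_1,f_0):=\begin{cases}(1/2,\ 1+B'/4,\ 1-B'/4),&B'\le4,\\ (2/B',\ B'/2,\ 0),&B'>4.\end{cases}$$

Let $W$ be supported on $[0,K)$, with density $f_1/K$ where $\{t\}<\zeta$ and density $f_0/K$ elsewhere. Its total variation is at most $B'+2/K$. Fix an integer $K$ with $B'+2/K\le B$ and $f_1/K\le\delta$.

The function $\ell(z):=\mathbb E[\{W+z\}]$ is $1$-periodic and $f_1$-Lipschitz. With $\theta:=1-\zeta$,

$$\ell(\theta)-\ell(0)=\theta-\mathbb P\big(\{W\}\ge\zeta\big)=\zeta(f_1-1)=h(B').$$

Apply Lemma 4.1 with this $\theta$ and $\delta_0=\delta/(4f_1)$, which gives $C$. We will choose, in this order, a small rational $\varepsilon>0$ and large integers $M$ and $T$. Independently of $W$, let $\omega=W+MT$ with probability $\varepsilon$ (a *surge*), and $\omega=W+M$ otherwise. The density $f$ of $\omega$ is a mixture of translates of the density of $W$, so it satisfies the required bounds.

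*Construction.* Each element $j$ receives one investment arc, so $m=p$. Each class has one layout, of probability $1/C^2$. In it, every set $S$ of the class has a pool of capacity $K_S:=|S|MT+T$, and every uncovered arc has its own pool of capacity $MT+T+2K$. Apply Lemma 4.2, and put

$$\rho_S:=\frac{\varepsilon^{|S|}T}{2C^2},\qquad q_j:=\mathbb E\omega-M\sum_{S\ni j}\rho_S.$$

Then $q_j\ge\mathbb E\omega-\varepsilon MT/2>0$. We take $T$ so large that $\rho_S\ge f_1C$ for all $|S|\le C$, and $M(T-1)\ge2KC$.

*The objective.* Write $z_j:=M\beta_j\ge0$ and $d_j:=\lfloor\omega_j(1+\beta_j)\rfloor$. Then

$$G(\beta)\le v_0+\sum_j(\mathbb Ed_j-q_j\beta_j)-\frac1{C^2}\sum_S\mathbb E\big[(d(S)-K_S)^+\big],\tag{9}$$

with equality if all $z_j\le1$.

All arcs of $S$ surge with probability $\varepsilon^{|S|}$, and in that event $d(S)-K_S\ge T(z(S)-1)-|S|$. Hence

$$\mathbb E\big[(d(S)-K_S)^+\big]\ge\varepsilon^{|S|}T\,(z(S)-1)^+-\varepsilon|S|.\tag{10}$$

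For a Yes solution $z^*$, the excess $d(S)-K_S$ is at most $2K|S|$ in that event. Otherwise it is nonpositive, because $M(T-1)\ge2KC$. So for $z^*$ the left-hand side of (10) is at most $2K\varepsilon|S|$.

Next, put $\ell_j:=\mathbb E[\{\omega_j(1+\beta_j)\}]$, so that

$$\mathbb Ed_j-q_j\beta_j=\mathbb E\omega-\ell_j+z_j\sum_{S\ni j}\rho_S.$$

Without a surge, $\omega_j(1+\beta_j)=M+W+z_j+Wz_j/M$. For $z_j\le2$, the last term is at most $2K/M$, and it carries $W+z_j$ across an integer with probability at most $2Kf_1/M$. Thus

$$|\ell_j-\ell(z_j)|\le\varepsilon':=\varepsilon+2K(1+f_1)/M\qquad\text{for }z_j\le2.$$

It follows that $\ell_j\ge\ell(\theta)-f_1|z_j-\theta|-\varepsilon'$ for all $z_j\ge0$. For $z_j>2$ this holds because the right-hand side is negative.

*The two cases.* Put $\Gamma:=v_0+p\,\mathbb E\omega+\sum_S\rho_S$. We use $t-2(t-1)^+=1-|t-1|$ and $\sum_S|S|\le Cp$. In the No case, (9), (10) and Lemma 4.1 give, for every $\beta$,

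$$\begin{aligned}G(\beta)&\le\Gamma-p\,\ell(\theta)+f_1\sum_j|z_j-\theta|-\sum_S\rho_S|z(S)-1|+p(\varepsilon'+\varepsilon)\\&\le\Gamma-p\big(\ell(\theta)-\delta/4-\varepsilon'-\varepsilon\big).\end{aligned}$$

In the Yes case,

$$G(z^*/M)\ge\Gamma-p\big(\ell(0)+\varepsilon'+2K\varepsilon\big).$$

The difference per arc is $h(B')-\delta/4-2\varepsilon'-(2K+1)\varepsilon$. This exceeds $h(B)-\delta$ for small $\varepsilon$ and large $M$. All parameters of $f$ depend only on $B$ and $\delta$. ∎

**Remark 4.1.** The density in Theorem 4.2 has $\kappa\le\delta$, and $h(B)\to1$ as $B\to\infty$. One and the same demand distribution can therefore admit a gap close to $0$ under additive effects, while a gap close to $1$ is hard under multiplicative effects.

## 5 Summary and conclusions

The guarantee (2) treats additive and multiplicative investments alike, but their approximability differs. For additive effects, in single-source networks with unary data, the best efficient guarantee is proportional to the concentration $\kappa$. This holds for every efficiently sampled demand distribution with finite mean, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For distributions of lattice type, the constant tends to $1/4$ as $\kappa\to0$. For multiplicative effects, in the same setting, the best guarantee in terms of total variation is exactly $h(B)$, and small concentration does not improve it.

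The lower bounds are worst-case statements. They use large networks with expensive auxiliary arcs in $E^0$, and Theorem 4.2 uses demands with rare surges. They do not conflict with the small gaps observed on the test network of [1]. They show that efficient methods cannot guarantee gaps of a smaller order on all networks.

We have not determined the exact additive constant when $\kappa$ is not small, or for distributions that are not of lattice type. For truncated normal demands with large variance, it lies asymptotically between $1/20$ and $1/4$.
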